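\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\chop}{{}^{\frown}}
\newcommand{\s}{\diamond}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\V}{\mathbb{V}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\CT}{\mathbb{C}}
\newcommand{\true}{\mathit{true}}
\newcommand{\Id}{\mathit{Id}}
\newcommand{\Sb}{\mathit{Sb}}
\newcommand{\pre}{\mathit{pre}}
\newcommand{\post}{\mathit{post}}
\newcommand{\stf}{\mathit{stf}}
\newcommand{\traces}{\mathit{traces}}
\newcommand{\rep}{\mathit{repeat}}
\newcommand{\rl}[3]{\texttt{#1}\;\dfrac{#2}{#3}}

\begin{document}

\title{A Short Soundness Proof for the Base Calculus\\
  of Trace Formula Implication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Soundness Proof for the Base Calculus}
\institute{}
\maketitle

\begin{abstract}
  Trace formulas specify the executions of recursive programs by means
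  of binary relations, chop, and least fixed points. Heidler and
  H\"ahnle introduced a sequent calculus for implication between such
  formulas. Their soundness proof treats the rules one at a time and
  reaches fixed points through approximation sequences. We give a
  shorter proof for the whole base calculus, under the original
  convention that recursion variables are uniquely named. It needs
  neither approximation nor continuity: a fixed point induction is
  justified by using its premise at one valuation. One further lemma
  covers $\mu$-formula synchronization. For procedure contracts, the
  original soundness claim fails on some sequents with free recursion
  variables. We prove it for a corrected meaning of contract
  assumptions, provided that contracts stay attached to the procedure
  formulas they were proved for, and that each use stores the old
  values in fresh variables. Closed top-level sequents keep their
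  meaning.
\end{abstract}

\section{Introduction}

Trust in deductive program verification rests on the soundness of a
calculus. For \emph{Hoare logic}, which relates the first and the last
state of a run, soundness has been studied for decades~\cite{AO}.
\emph{Trace logics} also describe the states in between. The logic of
Gurov \& H\"ahnle~\cite{GH} can characterize the terminating runs of a
recursive program exactly, and their program calculus appeals to an
oracle for implication between trace formulas. Heidler \&
H\"ahnle~\cite{HH} supplied a sequent calculus for such implications.
Their central result is the soundness of the base
calculus~\cite[Theorem~3]{HH}. They go on to add procedure contracts
and synchronization~\cite[Theorems~5 and~6]{HH}.

Their argument builds sequences of approximations on four occasions:
for fixed point induction, lengthening, contracts, and
synchronization. Each time, an induction over the natural numbers is
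followed by a passage to the least fixed point. To justify this
passage in general, one needs either transfinite induction or
continuity of the semantics, nested fixed points included. Moreover,
the rules are verified by separate calculations with trace sets. How
much of this apparatus does soundness require?

It turns out that the defining property of a least fixed point is
enough, if it is applied to the right set:
\begin{enumerate}
\item Rules without induction fall into three groups, each of which is
  checked on a \emph{single trace} (Section~\ref{sec:base}).
\item Fixed point \emph{induction} needs its premise at a \emph{single
  valuation}. The recursion variable is mapped to those traces of the
  fixed point that already meet the goal. This completes the proof
  of~\cite[Theorem~3]{HH} for all sequents, assuming only the original
  naming convention (Section~\ref{sec:fpi}).
\item The same choice works for \emph{contracts}. Here the original
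  statement is too strong, and we give a counterexample. We prove a
  version in which contract assumptions speak about actual procedure
  runs, each contract is tied to its formula, and old values are
  stored in fresh variables (Section~\ref{sec:contracts}).
\item \emph{Synchronization} follows from one short lemma in place of
  four, with no change to the statement (Section~\ref{sec:sync}).
\end{enumerate}

Sections~\ref{sec:rec} and~\ref{sec:formulas} recall programs and
formulas. Section~\ref{sec:calculus} contains the main proof, and
Section~\ref{sec:ext} treats the two extensions. The fixed point laws
we use are classical; we prove them from the Knaster--Tarski theorem
and credit them in Section~\ref{sec:related}.
Section~\ref{sec:conclusion} concludes.

\section{The Rec Language}
\label{sec:rec}

A \emph{state} maps program variables to integer values. For partial
states, count ``undefined'' as one more value. A \emph{trace} is an
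element of $\mathit{State}^+$. The rest of this section is needed for
contracts only.

\begin{definition}[Rec Program~\cite{GH}]
  A program consists of a statement
  \[
    S ::= \mathbf{skip} \mid x := a \mid S;S \mid
    \mathbf{if}\ b\ \mathbf{then}\ S\ \mathbf{else}\ S \mid m()
  \]
  and finitely many procedures $m$, each with a statement $S_m$ as its
  body.
\end{definition}

A skip, an assignment, the test of a guard, and the entry into a
procedure each take one step. Only assignments change the state. The
state sequences of the terminating runs of $S$ form the set
$\traces(S)$. Put $B_m := \traces(S_m)$. When $m$ is understood,
$\bar v$ lists the variables of $m$ and of all procedures reachable
from it. Execution is deterministic and writes only to these
variables, so:
\begin{description}
\item[(D)] Two traces in $B_m$ with the same first state are equal.
\item[(F)] Along a trace in $B_m$, variables outside $\bar v$ keep
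  their values.
\end{description}

\section{Trace Formulas}
\label{sec:formulas}

\begin{definition}[Trace Formulas~\cite{GH,HH}]
  With state predicates $p$, binary relations $R$ on states, and
  recursion variables $X$, formulas are given by
  \[
    \Phi ::= p \mid R \mid X \mid \Phi\land\Phi \mid \Phi\lor\Phi
    \mid \Phi\chop\Phi \mid \mu X.\Phi\enspace.
  \]
  A valuation $\V$ assigns a set of traces to each recursion variable.
  Conjunction and disjunction denote intersection and union, and
  \begin{gather*}
    \sem{p}_\V = \{s\cdot\tau \mid s\models p\},\qquad
    \sem{R}_\V = \{s\cdot t \mid (s,t)\in R\},\qquad
    \sem{X}_\V = \V(X),\\
    \sem{\Phi\chop\Psi}_\V = \{\tau\cdot s\cdot\tau' \mid
      \tau\cdot s\in\sem{\Phi}_\V,\ s\cdot\tau'\in\sem{\Psi}_\V\},\\
    \sem{\mu X.\Phi}_\V = \textstyle\bigcap
      \{\gamma\subseteq\mathit{State}^+ \mid
      \sem{\Phi}_{\V[X\mapsto\gamma]}\subseteq\gamma\},
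  \end{gather*}
  where $\tau,\tau'$ range over possibly empty sequences of states.
\end{definition}

Chop is associative and binds tighter than $\land$ and $\lor$. We write
$\overline{p}$ for the negation of $p$, $\Id$ for the identity
relation, and $\Sb_x^a$ for the graph of the assignment $x:=a$. We omit
$\V$ when it is irrelevant, and write $\sigma\models\Phi$ for
$\sigma\in\sem{\Phi}_\V$ when it is fixed.

As usual, structural induction shows that $\sem{\Phi}_\V$ is monotone
in $\V$, depends only on the free variables of $\Phi$, and satisfies
$\sem{\Phi[\Psi/X]}_\V=\sem{\Phi}_{\V[X\mapsto\sem{\Psi}_\V]}$ for
capture-avoiding substitution. Call
$f(\gamma):=\sem{\Phi}_{\V[X\mapsto\gamma]}$ the \emph{transformer} of
$\mu X.\Phi$ at $\V$. By the Knaster--Tarski theorem~\cite{Tarski},
every monotone map $f$ on a powerset has a least fixed point
$\mu f=\bigcap\{\gamma\mid f(\gamma)\subseteq\gamma\}$. Thus
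$\sem{\mu X.\Phi}_\V=\mu f$, and
\begin{equation}\label{eq:kt}
  f(\mu f)=\mu f,\qquad\qquad
  f(\gamma)\subseteq\gamma\ \Longrightarrow\ \mu f\subseteq\gamma
  \enspace.
\end{equation}

\begin{lemma}[Fixed Point Laws]\label{lem:fp}
  Let $f$ be a monotone map on trace sets.
  \begin{enumerate}
  \item[(a)] If $f(\mu f\cap K)\subseteq K$, then $\mu f\subseteq K$.
  \item[(b)] $\mu(f^k)=\mu f$ for every $k\geq1$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  (a) We also have $f(\mu f\cap K)\subseteq f(\mu f)=\mu f$, so
  \eqref{eq:kt} applies to $\gamma=\mu f\cap K$.

  (b) Let $N=\mu(f^k)$. Both $\mu f$ and $f(N)$ are fixed points of
  $f^k$, so both contain $N$. Hence
  $N\subseteq f(N)\subseteq\dots\subseteq f^k(N)=N$. This gives
  $f(N)=N$, and therefore $\mu f\subseteq N$.\qed
\end{proof}

\section{Soundness of the Calculus for Trace Formula Consequence}
\label{sec:calculus}

All rules in this section are from~\cite[Section~4 and
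Appendix~B]{HH}.\footnote{We follow the version of~\cite{HH} that
identifies the rule \texttt{CH-$\land$R} as unsound and excludes it
from the calculus.} Only their grouping is ours.

\subsection{Sequents}

\begin{definition}[Sequents and Validity]\label{def:valid}
  A sequent $\xi\s\Gamma\vdash\Delta$ consists of sets $\Gamma,\Delta$
  of formulas and a set $\xi$ of constraints $(X|_p,\Psi)$. A
  valuation $\V$ \emph{satisfies} such a constraint if
  $\sem{p\land X}_\V\subseteq\sem{\Psi}_\V$. The sequent is
  \emph{valid} if
  $\sem{\bigwedge\Gamma}_\V\subseteq\sem{\bigvee\Delta}_\V$ for every
  $\V$ that satisfies all of $\xi$.
\end{definition}

An empty $\xi$ is omitted, and $P_\Gamma$ denotes the set of state
predicates in $\Gamma$. Most of~\cite{HH} uses constraints in which
$\Psi$ is a recursion variable. We admit any formula, as the rule
\texttt{FPI-ALT} requires.

We keep the \emph{naming convention} of~\cite[Section~4.3]{HH} that
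recursion variables have unique names. We use only this consequence:
the variables whose binders a rule removes are distinct, and they are
not free in its conclusion, $\xi$ included. Renaming bound variables
always achieves this.

\subsection{Base Rules}
\label{sec:base}

Besides the standard axioms and rules of the first-order sequent
calculus, there are three groups of rules without induction.

\begin{figure}[t]
  \small
  \begin{gather*}
    \rl{CUT}{\xi\s\Gamma,p\vdash\Delta\quad
             \xi\s\Gamma,\overline p\vdash\Delta}
            {\xi\s\Gamma\vdash\Delta}
    \qquad
    \rl{PRED}{P_\Gamma\vdash q\quad\xi\s\Gamma,q\vdash\Delta}
             {\xi\s\Gamma\vdash\Delta}\\[6pt]
    \rl{REL}{}{\xi\s\Gamma,R\vdash R',\Delta}\;
      R|_{P_\Gamma}\subseteq R'
    \qquad
    \rl{RVAR}{P_\Gamma\vdash p}
             {\xi,(X|_p,\Psi)\s\Gamma,X\vdash\Psi,\Delta}\\[6pt]
    \rl{CH-ID, CH-UPD}
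      {(\xi\s P_\Gamma,U\vdash\Psi_j)_{1\leq j\leq n}\qquad
       \xi\s P',\Phi\vdash\Psi_1',\dots,\Psi_n'}
      {\xi\s\Gamma,U\chop\Phi\vdash
       \Psi_1\chop\Psi_1',\dots,\Psi_n\chop\Psi_n',\Delta}\\[6pt]
    \rl{END-ID, END-UPD}
      {P_\Gamma,U\vdash\Psi_1\qquad P'\vdash\Psi_1'}
      {\xi\s\Gamma,U\vdash\Psi_1\chop\Psi_1'}
  \end{gather*}
  \caption{State rules (first two rows) and step rules}
  \label{fig:state}
\end{figure}

\paragraph{State Rules (Figure~\ref{fig:state}).}
These use what is known about the first state. In \texttt{REL},
$R|_{P_\Gamma}$ consists of the pairs $(s,t)\in R$ with
$s\models P_\Gamma$.

\paragraph{Step Rules (Figure~\ref{fig:state}).}
These consume one transition. The pair $(U,P')$ is $(\Id,P_\Gamma)$ in
the \texttt{ID} rules. In the \texttt{UPD} rules, $U$ is $\Sb_x^a$ and
$P'$ is the strongest postcondition of $P_\Gamma$ under $x:=a$. In both
cases, by definition,
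\begin{equation}\label{eq:step}
  s\models P_\Gamma\ \text{ and }\ (s,t)\in U
  \quad\Longrightarrow\quad t\models P'\enspace.
\end{equation}

\begin{figure}[t]
  \centering\small
  \renewcommand{\arraystretch}{1.25}
  \begin{tabular}{l@{\quad}l@{\quad}l}
    \hline
    Rule & In the conclusion & In the premise\\
    \hline
    \texttt{UNFL}, \texttt{UNFR}
      & $\mu X.\Phi$ & $\Phi[\mu X.\Phi/X]$\\
    \texttt{LENL}, \texttt{LENR}
      & $\mu X.\Phi$ & $\mu X.\rep_i(\Phi)$\\
    \texttt{CH-UNFL}, \texttt{CH-UNFR}
      & $(\mu X.\Phi)\chop\Phi'$ & $(\Phi[\mu X.\Phi/X])\chop\Phi'$\\
    \texttt{CH-LENL}, \texttt{CH-LENR}
      & $(\mu X.\Phi)\chop\Phi'$ & $(\mu X.\rep_i(\Phi))\chop\Phi'$\\
    \texttt{CH-$\lor$L}, \texttt{CH-$\lor$R}
      & $(\Phi_1\lor\Phi_2)\chop\Phi_3$
      & $\Phi_1\chop\Phi_3,\ \Phi_2\chop\Phi_3$\\
    \texttt{CH-$\land$L}
      & $(\Phi_1\land\Phi_2)\chop\Phi_3$
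      & $\Phi_1\chop\Phi_3,\ \Phi_2\chop\Phi_3$\\
    \texttt{CH-PREDL} & $p\chop\Phi$ & $p,\ p\chop\Phi$\\
    \texttt{CH-PREDR} & $p\chop\Phi$, if $p\in\Gamma$
      & $\true\chop\Phi$\\
    \texttt{ARB1} & $\true\chop\Psi$ & $\Psi$\\
    \texttt{ARB2} & $\true\chop\Psi$, if $\Phi_1\chop\Phi_2\in\Gamma$
      & $\Phi_1\chop\true\chop\Psi$\\
    \hline
  \end{tabular}
  \caption{Replacement rules}
  \label{fig:replace}
\end{figure}

\paragraph{Replacement Rules (Figure~\ref{fig:replace}).}
These exchange one formula and leave the rest of the sequent alone.
Rules whose name ends in \texttt{L} act on the antecedent, the others
on the succedent. All have one premise except \texttt{CH-$\lor$L},
which has one for each of the two listed formulas. Lengthening uses
$\rep_0(\Phi):=\Phi$ and $\rep_i(\Phi):=\Phi[\rep_{i-1}(\Phi)/X]$ for
$i\geq1$.

\subsection{Fixed Point Induction}
\label{sec:fpi}

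Figure~\ref{fig:fpi} shows the two remaining rules, where $I$ is a
state predicate. We call the second premise the \emph{induction
premise}. The \emph{goal} is $\mu Y.\Psi$ in \texttt{FPI} and $\Psi$ in
\texttt{FPI-ALT}.

\begin{figure}[t]
  \small
  \begin{gather*}
    \rl{FPI}{P_\Gamma\vdash I\qquad\xi,(X|_I,Y)\s I,\Phi\vdash\Psi}
            {\xi\s\Gamma,\mu X.\Phi\vdash\mu Y.\Psi,\Delta}\\[6pt]
    \rl{FPI-ALT}
       {P_\Gamma\vdash I\qquad\xi,(X|_I,\Psi)\s I,\Phi\vdash\Psi}
       {\xi\s\Gamma,\mu X.\Phi\vdash\Psi,\Delta}
  \end{gather*}
  \caption{Induction rules}
  \label{fig:fpi}
\end{figure}

\begin{theorem}[Fixed Point Induction]\label{th:fpi}
  Consider an instance of \textup{\texttt{FPI}} or
  \textup{\texttt{FPI-ALT}} with goal $\Omega$ that obeys the naming
  convention. If the induction premise is valid and $\V$ satisfies
  $\xi$, then $\sem{I\land\mu X.\Phi}_\V\subseteq\sem{\Omega}_\V$.
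\end{theorem}

\begin{proof}
  Let $f$ be the transformer of $\mu X.\Phi$ at $\V$, and put
  \[
    M:=\sem{\Omega}_\V,\qquad K:=\sem{\overline I}\cup M,\qquad
    G:=\mu f\cap K\enspace.
  \]
  The claim is $\mu f\subseteq K$. Let $\W$ be
  $\V[X\mapsto G,\,Y\mapsto M]$ for \texttt{FPI} and $\V[X\mapsto G]$
  for \texttt{FPI-ALT}. By the naming convention, $\W$ satisfies
  $\xi$, $\sem{\Phi}_\W=f(G)$, and $\sem{\Psi}_\W=M$. For
  \texttt{FPI}, the last equality is the fixed point equation of $M$.
  The new constraint reads $\sem{I}\cap G\subseteq M$, which holds
  because $G\subseteq K$. So the induction premise at $\W$ gives
  $\sem{I}\cap f(G)\subseteq M$, that is, $f(G)\subseteq K$. Now apply
  Lemma~\ref{lem:fp}(a).\qed
\end{proof}

\begin{example}
  The naming convention cannot be dropped. The sequent
  \[
    (X|_{\true},Z)\s\mu X.(\Id\lor\Id\chop X)\vdash
    \mu Y.(\Id\lor\Id\chop Z)
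  \]
  violates it, and both premises of \texttt{FPI} with $I=\true$ are
  valid. Yet the sequent fails on the trace $s\cdot s\cdot s$ when
  $\V(X)=\V(Z)=\varnothing$.
\end{example}

\begin{theorem}[Soundness]\label{th:sound}
  Under the naming convention, every rule of this section leads from
  valid premises to a valid conclusion. Hence every sequent derivable
  in the base calculus is valid.
\end{theorem}

\begin{proof}
  Assume the premises are valid. Let $\V$ satisfy the constraints of
  the conclusion, and let $\sigma$, with first state $s$, satisfy its
  antecedent. Then $s\models P_\Gamma$. We show that $\sigma$
  satisfies a formula of the succedent. Only induction premises add a
  constraint, so every other premise can be used at $\V$, with any
  trace. The first-order rules are sound for the usual reasons, since
  $\land$ and $\lor$ are Boolean at $\sigma$ and predicates are
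  evaluated in $s$.

  \smallskip\noindent\emph{State rules.} For \texttt{CUT}, $s$
  satisfies $p$ or $\overline p$, so one premise applies to $\sigma$.
  For \texttt{PRED}, the first premise gives $s\models q$, so the
  second applies. For \texttt{REL}, $\sigma$ is a pair in
  $R|_{P_\Gamma}\subseteq R'$. For \texttt{RVAR}, the premise gives
  $\sigma\models p\land X$, and the constraint gives
  $\sigma\models\Psi$.

  \smallskip\noindent\emph{Step rules.} Here
  $\sigma=s\cdot t\cdot\tau$ with $(s,t)\in U$. In the \texttt{CH}
  rules $t\cdot\tau\models\Phi$, and in the \texttt{END} rules $\tau$
  is empty. By~\eqref{eq:step}, the last premise applies to
  $t\cdot\tau$ and gives $t\cdot\tau\models\Psi_j'$ for some $j$. The
  $j$-th premise gives $s\cdot t\models\Psi_j$. Hence
  $\sigma\models\Psi_j\chop\Psi_j'$.

  \smallskip\noindent\emph{Replacement rules.} It suffices that truth
  at $\sigma$ passes from the replaced formula to its replacement in
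  an antecedent, and in the opposite direction in a succedent.
  Unfolding preserves meaning by~\eqref{eq:kt}. Lengthening turns the
  transformer $f$ into $f^{i+1}$, so it preserves meaning by
  Lemma~\ref{lem:fp}(b). A split of $\sigma$ witnesses
  $(\Phi_1\lor\Phi_2)\chop\Phi_3$ iff it witnesses one of
  $\Phi_1\chop\Phi_3$ and $\Phi_2\chop\Phi_3$, and it witnesses
  $(\Phi_1\land\Phi_2)\chop\Phi_3$ iff it witnesses both. All prefixes
  of $\sigma$ start with $s$, so $\sigma\models p\chop\Phi$ iff
  $s\models p$ and $\sigma\models\true\chop\Phi$. Finally,
  $\true\chop\Psi$ says that some suffix satisfies $\Psi$. This
  follows from $\Psi$, and also from $\Phi_1\chop\true\chop\Psi$.

  \smallskip\noindent\emph{Induction rules.} The first premise gives
  $\sigma\models I\land\mu X.\Phi$, so $\sigma$ satisfies the goal by
  Theorem~\ref{th:fpi}.

  \smallskip
  The second claim follows by induction on derivations.\qed
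\end{proof}

\section{Calculus Extensions}
\label{sec:ext}

\subsection{Contracts}
\label{sec:contracts}

Fix a \texttt{Rec} program. A \emph{contract} for a procedure $m$ is a
pair $c=(\pre,\post)$ of predicates, where $\post$ has placeholders for
the initial values of $\bar v$. We write $\post(\bar z)$ when variables
$\bar z$ fill these places. In~\cite[Definition~9]{HH}, $c$ counts as
valid for a formula $\Phi$ at $\V$ if
\begin{equation}\label{eq:enc}
  \sem{\bar z=\bar v\land\pre\land\Phi\chop\true}_\V\subseteq
  \sem{\Phi\chop\post(\bar z)}_\V\enspace.
\end{equation}
Sequents carry a table $\CT$ of assumed contracts. We write its entries
as $\Theta:c$, where $\Theta$ is the recursion variable $X_m$ of $m$ or
a formula $\mu X_m.\Phi$.

\begin{figure}[t]
  \centering\small
  \begin{gather*}
    \dfrac{\xi\s\bar z=\bar v\land\pre\land\Phi\chop\true
             \vdash_{\CT,\,X_m:c}\Phi\chop\post(\bar z)\qquad
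           \xi\s\Gamma\vdash_{\CT,\,\mu X_m.\Phi:c}\Delta}
          {\xi\s\Gamma\vdash_\CT\Delta}\\[8pt]
    \dfrac{P_\Gamma\vdash_\CT I\land\pre\qquad(*)\qquad
           \xi\s P_\Gamma[\bar z/\bar v],\post(\bar z),\Phi'
             \vdash_\CT\Psi'}
          {\xi\s\Gamma,\Theta\chop\Phi'\vdash_\CT
             \Omega\chop\Psi',\Delta}\ \ (\Theta:c)\in\CT
  \end{gather*}
  \begin{tabular}{l@{\quad}l@{\quad}l@{\quad}l}
    \hline
    Rule & $\Theta$ & $\Omega$ & $(*)$\\
    \hline
    \texttt{CH-RVAR} & $X_m$ & $Y$ & $(X_m|_I,Y)\in\xi$\\
    \texttt{CH-RVAR-EQ} & $X_m$ & $X_m$ & $I$ is $\true$\\
    \texttt{CH-FPI} & $\mu X_m.\Phi$ & $\mu Y.\Psi$
      & induction premise of \texttt{FPI}\\
    \texttt{CH-FPI-ALT} & $\mu X_m.\Phi$ & $\Psi$
      & induction premise of \texttt{FPI-ALT}\\
    \hline
  \end{tabular}
  \caption{Rules that establish (top) and apply (bottom) a contract}
  \label{fig:contracts}
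\end{figure}

\paragraph{Contract Rules (Figure~\ref{fig:contracts}).}
The upper schema is \texttt{MC} if $\Gamma$ contains $\mu X_m.\Phi$,
and \texttt{CH-MC} if it contains $(\mu X_m.\Phi)\chop\Phi'$. The lower
schema covers the four application rules. Premises may omit
constraints or table entries, which does not affect soundness.

The inclusion~\eqref{eq:enc} promises $\post$ after \emph{some} prefix
that satisfies $\Phi$. The application rules need it after a
\emph{given} one. For this reason~\cite[Theorem~5]{HH}, which asserts
that every derivable sequent is valid when assumed contracts are read
as~\eqref{eq:enc}, does not hold as stated.

\begin{example}\label{ex:counter}
  Let $\CT$ contain $X_m:(\true,\,x=0)$. From trivial premises,
  \texttt{CH-RVAR} derives
  \[
    (X_m|_{\true},Y)\s X_m\chop\Id\vdash_\CT Y\chop(x=0\land\Id)
    \enspace.
  \]
  Take $s(x)=0$, $t=s[x\mapsto1]$, and
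  $\V(X_m)=\V(Y)=\{s\cdot s,\ s\cdot s\cdot t\}$. The constraint
  holds. So does~\eqref{eq:enc} for $X_m$, because every trace of
  $X_m\chop\true$ begins with $s\cdot s$. But
  $s\cdot s\cdot t\cdot t$ satisfies the antecedent and not the
  succedent.
\end{example}

This valuation violates (D), so it describes no procedure. We exclude
such valuations and read contracts directly.

\begin{definition}[Procedure Formula]
  A valuation is \emph{bounded} if $\V(X_m)\subseteq B_m$ for all $m$.
  Renamed copies of $X_m$ are treated like $X_m$ throughout. We call
  $\mu X_m.\Phi$ a \emph{procedure formula} if
  $\sem{\Phi}_\V\subseteq B_m$ for all bounded $\V$.
\end{definition}

\begin{definition}[Validity with Contracts]\label{def:cvalid}
  Let $K_c$ be the set of traces whose first state $s$ and last state
  $t$ satisfy: if $s\models\pre$, then $t\models\post(s(\bar v))$. A
  valuation $\V$ \emph{satisfies} $\CT$ if it is bounded and
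  $\sem{\Theta}_\V\subseteq K_c$ for each entry $\Theta:c$. The sequent
  $\xi\s\Gamma\vdash_\CT\Delta$ is \emph{valid} if
  $\sem{\bigwedge\Gamma}_\V\subseteq\sem{\bigvee\Delta}_\V$ for every
  $\V$ that satisfies $\xi$ and $\CT$.
\end{definition}

The naming convention now extends to $\CT$. We also fix three points
that~\cite{HH} treats informally.
\begin{description}
\item[(C1)] The variables $X_m$ are bound only in procedure formulas.
  This covers the strongest trace formulas $\stf(S)$, to
  which~\cite{HH} confines contracts, with all their unfoldings and
  lengthenings (Lemma~\ref{lem:proc}).
\item[(C2)] An entry belongs to its formula, whereas~\cite{HH} indexes
  entries by procedure name. An entry $\mu X_m.\Phi:c$ may also be
  used for an equivalent procedure formula of $m$, such as a
  lengthening. An induction premise that removes the binder of this
  formula receives the entry $X_m:c$.
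\item[(C3)] Each use of a contract rule stores all of $\bar v$ in
  distinct \emph{fresh} variables $\bar z$. They occur neither in the
  program, nor in $c$, nor in the conclusion, including $\xi$ and
  $\CT$. For a relation $R$, ``$z$ does not occur'' means that $R$ is
  invariant when one permutation of values is applied to $z$ in both
  states.
\end{description}
The last condition holds for $\Id$, for assignments that do not mention
$z$, and for relations defined by a condition on other variables.
Freshness matters: if $P_\Gamma$ contained $v\neq z$, then
$P_\Gamma[z/v]$ would be contradictory.

\begin{theorem}[Soundness with Procedure Contracts]\label{th:contracts}
  Assume the naming convention and \textup{(C1)--(C3)}. The base rules
  and the six contract rules preserve validity in the sense of
  Definition~\ref{def:cvalid}. A derivable sequent with an empty table
  and no free variable $X_m$, such as $\stf(S)\vdash\Psi$ with $\Psi$
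  closed, is valid in the sense of Definition~\ref{def:valid}.
\end{theorem}

\noindent The proof applies Lemma~\ref{lem:fp}(a) to $K=K_c$ and is
given in Appendix~\ref{app:contracts}.

\subsection{Synchronization}
\label{sec:sync}

\begin{definition}[Chop Formula~\cite{HH}]
  Fix $R$ and $X$, and read a non-empty word over $\{R,X\}$ as the chop
  of its letters. A \emph{chop formula} $\Psi$ is a disjunction of such
  words. Its grammar $\mathit{gr}(\Psi)$ has terminal $R$, start symbol
  $X$, and a production $X\to w$ for each disjunct $w$.
\end{definition}

\paragraph{Synchronization Rule.}
For chop formulas $\Psi,\Psi'$ over the same $R$ and $X$:
\[
  \rl{SYNC}{\xi\s\Gamma\vdash\mu X.\Psi',\Delta}
           {\xi\s\Gamma\vdash\mu X.\Psi,\Delta}\ \
  L(\mathit{gr}(\Psi'))\subseteq L(\mathit{gr}(\Psi))
\]

\begin{lemma}[Meaning of Chop Formulas]\label{lem:chop}
  Every chop formula $\Psi$ satisfies
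  $\sem{\mu X.\Psi}=\bigcup\{\sem{w}\mid w\in L(\mathit{gr}(\Psi))\}$.
\end{lemma}

\begin{proof}
  Call the left side $M$, the right side $N$, and the language $L$.
  First evaluate words with $X\mapsto M$. By~\eqref{eq:kt}, each
  disjunct denotes a subset of $M$, so applying a production never
  enlarges the meaning of a word. Derivations start from $X$, hence
  $N\subseteq M$.

  Now evaluate with $X\mapsto N$. A trace of a disjunct splits into one
  piece per letter. The piece for each occurrence of $X$ satisfies some
  word of $L$. Inserting these words into the disjunct yields a word
  of $L$ that the whole trace satisfies. So
  $\sem{\Psi}_{\V[X\mapsto N]}\subseteq N$, and \eqref{eq:kt} gives
  $M\subseteq N$.\qed
\end{proof}

\begin{theorem}[Soundness with Synchronization]
  Theorems~\ref{th:sound} and~\ref{th:contracts} remain true, under
  their respective assumptions, when \textup{\texttt{SYNC}} is added.
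\end{theorem}

\begin{proof}
  By Lemma~\ref{lem:chop}, the side condition gives
  $\sem{\mu X.\Psi'}\subseteq\sem{\mu X.\Psi}$. So \texttt{SYNC} is
  one more sound replacement in the succedent.\qed
\end{proof}

\section{Related Work}
\label{sec:related}

Heidler \& H\"ahnle~\cite{HH} is the closest work. The calculus and the
soundness statements are theirs; see also Heidler's
thesis~\cite{Heidler}. The logic is due to Gurov \& H\"ahnle~\cite{GH},
who also suggest fixed point induction for proving implications. Our
comparisons refer to the proof in~\cite{HH}, and we know of no simpler
earlier one. For the rules that involve no fixed point, our arguments
condense the calculations given there. The proofs differ in method for
induction, lengthening, contracts, and synchronization.

Park~\cite{Park} used the implication in~\eqref{eq:kt} as a proof
principle for programs. Its strengthening in Lemma~\ref{lem:fp}(a) is
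standard, and is the general induction rule in Paulson's Isabelle
theory of least fixed points~\cite{Paulson}. Lemma~\ref{lem:fp}(b) is
also known; for $k=2$ it is the square rule of fixed point
calculus~\cite{MPC,Backhouse}. In the terms of that calculus,
Theorem~\ref{th:fpi} is a fusion argument for the Galois connection
between intersection with $\sem{I}$ and union with
$\sem{\overline I}$.

Mezei \& Wright~\cite{MW} relate context-free sets to least solutions
of equations. Grathwohl, Henglein \& Kozen~\cite[Lemma~3.1]{GHK} show
that a $\mu$-expression denotes the supremum of its language in every
$\mu$-continuous Chomsky algebra. Lemma~\ref{lem:chop} is a special
case of this principle. The direct proof spares us from verifying
$\mu$-continuity.

Apt \& Olderog~\cite{AO} survey the use of auxiliary variables to
freeze initial values in Hoare logic. Appendix~\ref{app:contracts}
follows this idea. There, (F) and Lemma~\ref{lem:fresh} play the roles
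of the invariance and $\exists$-introduction rules for recursive
procedures~\cite{ABO}.

\section{Conclusion}
\label{sec:conclusion}

Under the original naming convention, soundness of the base calculus
and of synchronization follows directly from the Knaster--Tarski
theorem. In particular, an induction premise holds for all valuations
that satisfy its constraints, and one well-chosen valuation does the
work of a whole approximation sequence.

For contracts, the unrestricted claim fails by
Example~\ref{ex:counter}. Under (C1)--(C3) the rules are still sound
for closed top-level sequents, because the valuation we choose stays
inside the set of actual procedure runs. This part uses the determinism
of \texttt{Rec}. It would be interesting to find a contract encoding
that also serves non-deterministic procedures.

\appendix

\section{Proofs for the Contract Rules}
\label{app:contracts}

\subsection{Additional Lemmas}

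The strongest trace formula~\cite{GH} is
$\stf(S):=\stf_\varnothing(S)$, where the index records the procedures
already entered:
\begin{align*}
  \stf_E(\mathbf{skip})&:=\Id,\qquad \stf_E(x:=a):=\Sb_x^a,\\
  \stf_E(S;S')&:=\stf_E(S)\chop\stf_E(S'),\\
  \stf_E(\mathbf{if}\ b\ \mathbf{then}\ S\ \mathbf{else}\ S')
    &:=(b\land\Id\chop\stf_E(S))\lor
       (\overline b\land\Id\chop\stf_E(S')),\\
  \stf_E(m())&:=
    \begin{cases}
      \Id\chop X_m & \text{if } m\in E,\\
      \Id\chop\mu X_m.\stf_{E\cup\{m\}}(S_m) & \text{otherwise.}
    \end{cases}
\end{align*}

\begin{lemma}[Procedure Formulas]\label{lem:proc}
  \textup{(a)} At a bounded valuation, a procedure formula
  $\mu X_m.\Phi$ denotes a subset of $B_m$.
  \textup{(b)} The formula $\stf(S)$ obeys \textup{(C1)}, and unfolding
  and lengthening preserve \textup{(C1)}.
\end{lemma}

\begin{proof}
  (a) If $\V$ is bounded, so is $\V[X_m\mapsto B_m]$. Hence
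  \eqref{eq:kt} applies to $\gamma=B_m$.

  (b) By the operational semantics, $\traces$ satisfies the first four
  clauses above, read as equations between trace sets. Also,
  $\traces(m())$ is the chop of $\sem{\Id}$ and $B_m$. Induction along
  the definition therefore gives
  $\sem{\stf_E(S)}_\V\subseteq\traces(S)$ for all bounded $\V$. In the
  last case, the induction hypothesis says that the new $\mu$-formula
  is a procedure formula, and (a) applies.

  Unfolding and lengthening substitute for $X_m$ only formulas that
  denote subsets of $B_m$ at bounded valuations. Such a substitution,
  like any substitution for a variable that belongs to no procedure,
  amounts to passing from one bounded valuation to another. So the
  bodies of procedure formulas keep their bounds.\qed
\end{proof}

\begin{lemma}[Fresh Variables]\label{lem:fresh}
  Let $\bar z$ be distinct variables outside the program, one for each
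  variable in $\bar v$, and let $s$ be a state. There is a bijection
  $\pi$ on states with $\pi s\models\bar z=\bar v$ whose statewise
  extension to traces, trace sets, and valuations satisfies
  \[
    \sem{\Phi}_{\pi\V}=\pi\sem{\Phi}_\V,\qquad
    \pi B_m=B_m,\qquad \pi K_c=K_c
  \]
  for all $\V$ and $m$, and all $\Phi$ and $c$ in which $\bar z$ does
  not occur.
\end{lemma}

\begin{proof}
  In every state, let $\pi$ apply to the value of $z_j$ the
  transposition of $s(z_j)$ and $s(v_j)$, for each $j$. Then
  $\pi s\models\bar z=\bar v$. Predicates, relations, and contracts
  without $\bar z$ are invariant under $\pi$. So is $B_m$, because the
  program neither reads nor writes $\bar z$. On trace sets, $\pi$ is a
  bijection that commutes with chop and with arbitrary unions and
  intersections. The first equation follows by structural
  induction.\qed
\end{proof}

Passing from $(\V,\sigma)$ to $(\pi\V,\pi\sigma)$ thus changes neither
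boundedness nor the truth of any formula, constraint, or contract
without $\bar z$. When proving an implication between such statements
for all $\V$ and $\sigma$, we may therefore assume that $\sigma$ starts
with $\bar z=\bar v$.

\subsection{Proof of Theorem~\ref{th:contracts}}

\begin{proof}
  Assume that the premises of a rule are valid and that $\V$ satisfies
  the constraints $\xi$ and the table $\CT$ of its conclusion.

  \smallskip\noindent\emph{Base rules.} The proof of
  Theorem~\ref{th:sound} changes the valuation only in
  Theorem~\ref{th:fpi}. There, each variable whose binder is removed
  receives a subset of the meaning of its $\mu$-formula. So $\W$ is
  bounded by (C1) and Lemma~\ref{lem:proc}(a), and it satisfies the
  entries added under (C2). It satisfies $\CT$ by the naming
  convention. Both proofs therefore carry over.

  \smallskip\noindent\emph{Establishing a contract.} Let $f$ be the
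  transformer of $\mu X_m.\Phi$ at $\V$. It suffices to show
  $\mu f\subseteq K_c$, for then the right premise applies at $\V$. The
  valuation $\V[X_m\mapsto\mu f\cap K_c]$ is bounded and satisfies
  $\xi$, $\CT$, and $X_m:c$. By Lemma~\ref{lem:fp}(a), it is thus
  enough to show $\sem{\Phi}_\W\subseteq K_c$ for every $\W$ with these
  properties.

  Let $\sigma\in\sem{\Phi}_\W$ lead from $s$ to $t$, with
  $s\models\pre$. By Lemma~\ref{lem:fresh}, assume
  $s\models\bar z=\bar v$. Then $\sigma$ satisfies the antecedent of
  the left premise. So some prefix $\sigma'\in\sem{\Phi}_\W$ of
  $\sigma$ ends in a state that satisfies $\post(\bar z)$. Both traces
  lie in $B_m$ by (C1), so $\sigma'=\sigma$ by (D). By (F),
  $t(\bar z)=s(\bar z)=s(\bar v)$. Hence $\sigma\in K_c$.

  \smallskip\noindent\emph{Applying a contract.} Let $\sigma$ satisfy
  the antecedent of the conclusion. By Lemma~\ref{lem:fresh}, assume
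  that its first state $s$ satisfies $\bar z=\bar v$. Split $\sigma$ at
  a state $t$ into $\sigma_1\models\Theta$ and $\sigma_2\models\Phi'$.
  The first premise gives $s\models I\land\pre$. Then
  $\sigma_1\models\Omega$: by the constraint for \texttt{CH-RVAR},
  trivially for \texttt{CH-RVAR-EQ}, and by Theorem~\ref{th:fpi} for
  the other two rules.

  Moreover, $\sigma_1\in B_m\cap K_c$, by Lemma~\ref{lem:proc}(a) and
  because $\V$ satisfies $\CT$. By (F), $t$ agrees with $s$ outside
  $\bar v$, and in particular $t(\bar z)=s(\bar v)$. So $t$ satisfies
  $P_\Gamma[\bar z/\bar v]$ and $\post(\bar z)$. The last premise gives
  $\sigma_2\models\Psi'$, hence $\sigma\models\Omega\chop\Psi'$.

  \smallskip\noindent\emph{Top-level sequents.} By induction on
  derivations, every derivable sequent is valid in the sense of
  Definition~\ref{def:cvalid}. Suppose that its table is empty and no
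  $X_m$ is free in it. Resetting every $X_m$ to $\varnothing$ makes any
  valuation bounded without affecting the sequent. So the sequent is
  valid in the sense of Definition~\ref{def:valid}.\qed
\end{proof}

\end{document}
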